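# Testing Smoothness of Figures with Uniform Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the following question: *A black-and-white figure in $\mathbb R^d$ is observed at uniformly random points. How many points does it take to tell a figure whose boundary has $m$ bounded derivatives from one that is $\epsilon$-far from all such figures?* The derivative bounds in the two cases may differ by a sufficiently large constant factor.

For all fixed integers $d\ge2$ and $m\ge1$, and boundaries that are graphs of functions, we show that the answer is $\Theta(\epsilon^{-\gamma})$, where
$$\gamma=\frac{d-1+m}{m}\left(1-\frac{d-1}{d-1+m+d\binom{m+1}{2}}\right).$$
Our tester has 1-sided error and runs in linear time. Our lower bound allows 2-sided error. For $m\ge2$, both bounds extend to closed boundaries in the flat torus. Learning a smooth figure takes $\Theta(\epsilon^{-(d-1+m)/m})$ samples, so testing is polynomially cheaper than learning in every dimension and for every integer order of smoothness.

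## 1 Introduction

Smoothness of the boundary is a standard assumption in image reconstruction, set estimation and nonparametric classification. It determines how many random points are needed to recover a shape. Can the assumption itself be checked from random points? Does checking it cost as much as recovering the shape?

These are questions of property testing [24, 13]. Berman, Murzabulatov and Raskhodnikova [1] asked them about another classical assumption, convexity. In the plane, they showed that testing with 1-sided error takes $\Theta(\epsilon^{-4/3})$ uniform samples, whereas learning takes $\Theta(\epsilon^{-3/2})$. They asked whether the saving persists in higher dimensions and whether 2-sided error increases it. We answer the corresponding questions for smoothness of every integer order.

Throughout, $n=d-1$, and points of $\mathbb R^d$ are written $(x,y)$ with $x\in\mathbb R^n$ and *height* $y\in\mathbb R$. A *figure* is a measurable subset $C$ of $U=[0,1]^n\times[-1,1]$. Points of $C$ are black and the others are white. The distance between two figures is the fraction of $U$ on which they differ. For $g:[0,1]^n\to\mathbb R$, let $C_g=\{(x,y):y\le g(x)\}$ and $\|g\|_{C^m}=\max_{|\alpha|\le m}\sup|\partial^\alpha g|$. Define
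$$\mathcal S(L)=\{C_g\cap U:\ \|g\|_{C^m}\le L\}.$$
These are the *boundary fragments* of Korostelev and Tsybakov [16].

**Definition 1.1.** *Let $A\ge1$. An* $(\epsilon,A)$-tester for smoothness *receives independent uniform points of $U$ with their colors. It accepts every figure in $\mathcal S(1)$, and rejects every figure at distance at least $\epsilon$ from $\mathcal S(A)$, each with probability at least $2/3$. It has* 1-sided error *if it never rejects a figure in $\mathcal S(1)$.*

Nothing is assumed about the figures to be rejected. A gap such as $A$ was introduced into testing by Kearns and Ron [14]. It is also customary in smooth interpolation, where $C^m$ norms are determined up to a factor depending on $d$ and $m$ [8, 9].

The benchmark is learning. Approximating a figure in $\mathcal S(1)$ to distance $\epsilon$ takes $\Theta(\epsilon^{-(n+m)/m})$ uniform samples (see [7, 16, 20]). For the lower bound, independently place or omit a bump of height $\Theta(\epsilon)$ in each of $\Theta(\epsilon^{-n/m})$ cubes. A learner must hit a constant fraction of the potential bumps.

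We determine the complexity of testing. Put
$$D=(m+1)(n+m)+(n-1)\binom m2=n+m+d\binom{m+1}2,\qquad \gamma=\frac{n+m}{m}\Bigl(1-\frac nD\Bigr).\tag{1}$$
For some $A=A(d,m)$, we give a 1-sided error tester with sample and time complexity $O(\epsilon^{-\gamma})$ (Theorem 3.1). For every constant $A\ge1$, we prove that $\Omega(\epsilon^{-\gamma})$ samples are necessary, even with 2-sided error (Theorem 4.1). We do not prove a matching upper bound for $A=1$. Section 5 treats figures with closed boundaries, for $m\ge2$.

The table gives some values of $\gamma$, with the learning exponents in parentheses.

| | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| $d=2$ | $3/2\ \ (2)$ | $4/3\ \ (3/2)$ | $5/4\ \ (4/3)$ |
| $d=3$ | $2\ \ (3)$ | $22/13\ \ (2)$ | $35/23\ \ (5/3)$ |

In the plane, $\gamma=1+1/(m+1)$. Thus testing for $m$ derivatives costs as much as learning a boundary that has $m+1$.

**Our techniques.** A sample of size $\ell^{-(n+m)}$ resolves a smooth boundary at horizontal scale $\ell$. A defect of height $\epsilon$ can have width $h=\epsilon^{1/m}$. To beat learning, we must work with $\rho=h/\ell\ll1$.

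Points in general position inside a defect prove nothing until they outnumber the coefficients of a Taylor polynomial. In contrast, $m+1$ points above a line can exhibit a large $m$-th difference, but random points are never collinear. Our tester first learns the boundary at scale $\ell$, which allows it to use points near a line. The coarse boundary plays the role of the central point in [1]: it is a part of the witness that costs almost nothing. The $m+1$ points land in a given defect with probability about $\rho^{(m+1)(n+m)}$, and they are aligned well enough with probability about $\rho^{(n-1)\binom m2}$. Solving $h^{-n}\rho^D=1$ gives (1).

The lower bound has to rule out every other configuration, as well as statistical evidence that contains no witness. We hide narrow bumps under a random polynomial at scale $\ell$, and match the moments of the bump heights. A decomposition according to the distances of the samples from the boundary reduces indistinguishability to a linear program. A triangular Toeplitz determinant shows that every dual solution of large value has a large Vandermonde minor. A volume argument then shows that such solutions are rare. This handles all configurations at once and loses no logarithmic factor.

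**Related Work in Property Testing.** The closest work is [1], together with the $\Omega(\epsilon^{-5/4})$ lower bound for 2-sided testing of planar convexity in [2]. For $m=1$, our exponent $(d+1)/2$ is a birthday bound of the kind known for monotonicity [11]. Surface area can be tested, also with a gap, when queries are allowed [17, 22]. For several classes, including halfspaces, distribution-free testing from samples is as hard or nearly as hard as learning [3, 5]. Moment matching is a standard lower bound method [19, 23], and [5] also uses a hidden random parameter to absorb a perturbation.

**Related Work in Statistics and Analysis.** Carpentier [4] tests the Sobolev regularity of a signal in Gaussian noise, assuming some smoothness under the alternative. Fefferman, Mitter and Narayanan [10] test whether a distribution lies near a manifold. Finiteness principles [8, 9] say that, up to a constant factor in the norm, the failure of $C^m$ interpolation has a witness of bounded size. They concern worst-case data, whereas our exponent is governed by the witnesses most likely to occur in random data. Our patching argument follows Whitney [25]. For related descriptions of the $L_1$ distance to a smoothness class, see [15].

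## 2 Preliminaries on Poissonization and Rescaling

Hidden constants depend only on $d$ and $m$, and in Sections 4 and 5 also on the norm bounds. It suffices to consider small $\epsilon$.

A *Poisson sample of intensity $s$* from a region of volume $V$ consists of a Poisson number, with mean $sV$, of independent uniform points. Its parts in disjoint regions are independent. Assigning its points independently to several groups yields independent Poisson samples. For intensity 1 and measurable $\phi\ge0$, the Mecke formula states that
$$\mathbb E\sum_{p\in S}\phi(p,S\setminus\{p\})=\int\mathbb E\,\phi(p,S)\,dp.\tag{2}$$
See [18] for these facts.

Suppose an algorithm using Poisson samples never rejects smooth figures, rejects far figures with probability $\Omega(1)$, and has expected sample and time complexity $O(s)$. Make it stop and accept when it exceeds a large multiple of this budget, and repeat it $O(1)$ times. The result is a 1-sided error tester with worst-case complexity $O(s)$. Conversely, a tester using at most $s$ samples can be run on a Poisson sample of mean size $2s$, with additional error $O(1/s)$. Time is measured on a real RAM with rounding and unit-cost sampling.

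All cubes are axis-parallel, and distances in $\mathbb R^n$ are in the maximum norm. The *local coordinates* of a cube $Q\subseteq[0,1]^n$ of side $t$ are obtained by translating and scaling $Q$ onto $[0,1]^n$ and dividing heights by $t^m$. This divides volumes by $t^{n+m}$ and preserves derivatives of order $m$.

Let $\Pi$ be the space of polynomials on $\mathbb R^n$ of degree less than $m$, and let $N=\dim\Pi$. We write $\|P\|$ for the largest absolute value of a coefficient of $P$. Put $\kappa=n^m$. If $\|g\|_{C^m}\le1$ and $T_x\in\Pi$ is the Taylor polynomial of $g$ at $x$, then, in the original or any local coordinates,
$$|g(x')-T_x(x')|\le\kappa\|x'-x\|_\infty^m.\tag{3}$$

## 3 Uniform Tester for Smoothness

**Theorem 3.1 (Main Theorem).** *For all integers $d\ge2$ and $m\ge1$, there is a constant $A$ for which smoothness has a 1-sided error $(\epsilon,A)$-tester with sample and time complexity $O(\epsilon^{-\gamma})$.*

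*Proof.* Extend the figure to $[0,1]^n\times\mathbb R$ by making everything below $U$ black and everything above $U$ white. The algorithm samples from the *padded universe* $[0,1]^n\times[-2,2]$, generating the points outside $U$ itself.

Let $h$ be the largest power of 2 with $h^m\le\epsilon/c_1$, where $c_1$ comes from Proposition 3.4. Let $\ell$ be the largest power of 2 with $\ell\le h^{1-n/D}$. Then $h\le\ell$ and $\ell^{-(n+m)}=\Theta(\epsilon^{-\gamma})$.

For a dyadic cube $Q\subseteq[0,1]^n$ of side at most $\ell$, let $Q^*$ be the concentric cube $3Q$, translated as little as possible so as to lie in $[0,1]^n$. If $Q\subseteq Q'$, then $Q^*\subseteq Q'^*$. The cubes $Q^*$ for which $Q$ has side $\ell$ are called *cells*.

**Definition 3.1 (Fitting).** *A polynomial $P$* fits *a set of colored points* with slack $\sigma$ *if $y\le P(x)+\sigma$ for its black points and $y\ge P(x)-\sigma$ for its white points. The* width *of the set is the diameter of its projection to $\mathbb R^n$. A polynomial in $\Pi$ is* tame *for a cell if, in the original coordinates, its value and all its partial derivatives at the center of the cell lie in $[-3/2,3/2]$.*

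The constants $K\ge1$ and $H$ in the algorithm are fixed in Sections 3.1 and 3.2.

---

**Algorithm 1:** Uniform tester for smoothness.

For each cell $R$, do the following in the local coordinates of $R$.

1. Take fresh Poisson samples $S_1,S_2$ of intensity 1 from the part of the padded universe over $R$.
2. *(Fitting phase.)* Let $\mathcal F$ be the set of tame polynomials that fit $S_1$ with slack $\kappa$. If $\mathcal F=\emptyset$, **reject**. If the diameter of $\mathcal F$ in $\|\cdot\|$ exceeds $K$, move to the next cell. Otherwise, choose $\hat P\in\mathcal F$.
3. *(Witness phase.)* **Reject** if $S_2$ contains either of the following:
   - a *stray point*, that is, a point that $\hat P$ does not fit with slack $NK$;
   - a *witness*, that is, a set $W$ of $m+1$ points in the band $|y-\hat P(x)|\le H$ such that no $T\in\Pi$ with $\|T-\hat P\|\le K$ fits $W$ with slack $\kappa\cdot\mathrm{width}(W)^m$.

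If no cell leads to rejection, **accept**.

---

Since $\ell$ is small, the graph of a tame polynomial over its cell lies in the padded universe, and so does the band around it.

**Sample and Time Complexity.** Each point lies over $O(1)$ cells. Hence all samples can be obtained by splitting one Poisson sample of intensity $O(\ell^{-(n+m)})$. Step 2 solves $O(1)$ linear programs in $N$ variables, which takes linear time [21]. The number of points of $S_2$ in the band is Poisson with mean $2H$. So Step 3 examines $O(1)$ sets $W$ per cell in expectation, each in constant time. The expected complexity is $O(\epsilon^{-\gamma})$.

**Correctness.** Suppose $C=C_g$ with $\|g\|_{C^m}\le1$. For every $x\in R$, the Taylor polynomial $T_x$ is tame and, by (3), lies in $\mathcal F$. If Step 3 is reached, then $\|T_x-\hat P\|\le K$, and so $|g(x)-\hat P(x)|\le NK$. Thus there are no stray points. By (3), the Taylor polynomial at any point of $W$ fits $W$ with the required slack. The algorithm therefore accepts.

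To analyze far figures, we measure the failure of smoothness locally.

**Definition 3.2 (Rough cubes).** *For a cube $Q$, let $e(Q)$ be the minimum over $P\in\Pi$ of the volume of $(C\triangle C_P)\cap(Q\times\mathbb R)$, in the local coordinates of $Q$. A dyadic cube $Q$ with side in $[h,\ell]$ is* rough *if $e(Q^*)>B$, where $B$ comes from Proposition 3.3. Let $N_t$ be the number of rough cubes of side $t$.*

Let $C$ be $\epsilon$-far from $\mathcal S(A)$. We use Propositions 3.2–3.4, proved below. If some cell has $e(R)>B_0$, the algorithm rejects with probability at least $1/2$, by Proposition 3.2(a).

Otherwise, Proposition 3.4 gives $\sum_tN_tt^{n+m}\ge 2\epsilon/c_1-h^m\ge h^m$. Since $\sum_t h/(2t)\le1$, some $t$ satisfies $N_tt^{n+m}\ge h^{m+1}/(2t)$. Put $\rho=t/\ell$. As $D\ge n+m+1$ and $t\ge h$,
$$N_t\rho^D\ge\tfrac12h^{m+1}t^{D-n-m-1}\ell^{-D}\ge\tfrac12h^{D-n}\ell^{-D}\ge\tfrac12.$$

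Suppose a dyadic cube of side $\ell$ contains $k$ rough cubes $Q$ of side $t$. Then $\Omega(k)$ of the cubes $Q^*$ have disjoint interiors, and they all lie in the corresponding cell. By Propositions 3.2(b) and 3.3, this cell leads to rejection with probability $\Omega(\min\{1,k\rho^D\})$. The cells use independent samples, and the numbers $k$ add up to $N_t$. Hence the algorithm rejects with probability $\Omega(1)$, which suffices by Section 2. □

### 3.1 The Fitting Phase

**Proposition 3.2.** *Let $B_0=2\kappa+2N+2$. There is a constant $K\ge1$ such that, for every cell $R$:*

*(a) if $e(R)>B_0$, then $\mathcal F=\emptyset$ with probability at least $1/2$;*

*(b) if $e(R)\le B_0$, then with probability $\Omega(1)$ the set $\mathcal F$ is empty or has diameter at most $K$.*

*Proof.* (a) We use the sampling argument of [6, 12]. Write $\mathcal F(S)$ for the set defined by a sample $S$. If it is nonempty, let $P_S$ be its element whose coefficient vector has the least Euclidean norm. Let $\phi(p,S)=1$ if $\mathcal F(S)\neq\emptyset$ and $P_S$ does not fit $p$ with slack $\kappa$, and let $\phi(p,S)=0$ otherwise.

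By Helly's theorem, there is $S_0\subseteq S$ with $|S_0|\le N+1$ such that either $\mathcal F(S_0)=\emptyset$ or $P_{S_0}=P_S$. For $p\in S\setminus S_0$ we have $\phi(p,S\setminus\{p\})=0$. So the left side of (2) is at most $N+1$. Every tame polynomial fails to fit a volume of at least $e(R)-2\kappa$ of the padded universe. So the right side is at least $(2N+2)\Pr[\mathcal F\ne\emptyset]$.

(b) Let $P_R$ attain $e(R)$. Choose a constant $k$ such that, when $R$ is cut into $k^n$ equal subcubes, every $P\in\Pi$ oscillates by at most $\frac12\sup_R|P|$ on each of them. Put $Y=(B_0+1)k^n$.

Over each subcube, the white points of the padded universe with $y\le P_R(x)+Y$ have volume at least $Yk^{-n}-B_0=1$. Indeed, on each vertical line we can count the white points between $P_R$ and $P_R+Y$. If this interval reaches above the padded universe, we count instead the white padding, whose length exceeds $Y$. The same bound holds for the black points with $y\ge P_R(x)-Y$.

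With probability at least $(1-e^{-1})^{2k^n}$, the sample $S_1$ meets all these sets. Suppose it does, and let $P\in\mathcal F$. Considering a subcube where $|P-P_R|$ attains its maximum, we get $\frac12\sup_R|P-P_R|\le Y+\kappa$. This bounds the diameter of $\mathcal F$. □

### 3.2 The Witness Phase

We use differences with uneven nodes. Call $\tau=(\tau_0,\dots,\tau_m)$ *admissible* if $\tau_0=0$, $\tau_m=1$ and $|\tau_i-i/m|\le1/(3m)$ for all $i$. There are unique numbers $\lambda_i$, all nonzero, with
$$\lambda_0=1,\qquad\sum_i\lambda_i\tau_i^j=0\quad(0\le j<m).$$
Let $\Gamma$ be the maximum of $\sum_i|\lambda_i|$ over admissible $\tau$, and set $H=(1+\Gamma)NK$. Writing $u^{(1)}$ for the first coordinate of $u$, let
$$\mathcal O=\{(x,u):\ x\in(0,1)^n,\ x+u\in(\tfrac14,\tfrac34)^n,\ |u^{(1)}|>\tfrac18\}.$$
Lemma A.1 provides a constant $\eta>0$ such that
$$\int_{\mathcal O}\Bigl|\sum_{i=0}^m\lambda_if(x+\tau_iu+w_i)\Bigr|\,dx\,du\ \ge\ \eta\min_{P\in\Pi}\|f-P\|_{L_1([0,1]^n)}\tag{4}$$
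for all integrable $f$, all admissible $\tau$, and all shifts with $w_0=0$ and $\|w_i\|_\infty\le\eta$.

**Proposition 3.3.** *There is a constant $B\ge B_0$ with the following property. Let $Q$ be a cube in a cell $R$, with $e(Q)>B$ and side $\rho$ times that of $R$. For every tame $\hat P$, the part of $S_2$ over $Q$ contains a stray point or a witness with probability $\Omega(\rho^D)$.*

*Proof.* Subtract $\hat P$ from all heights and pass to the local coordinates of $Q$. The intensity of $S_2$ becomes $\rho^{n+m}$, and the band becomes $|y|\le H\rho^{-m}$. Put $Y=NK\rho^{-m}\ge1$. The stray points are the black points above $Y$ and the white points below $-Y$. The polynomials $T$ allowed in Step 3 satisfy
$$|\partial^\alpha T|=O(\rho^{|\alpha|-m})\quad\text{on }Q.\tag{5}$$

If the stray points over $Q$ have volume at least 1, one of them is sampled with probability $\Omega(\rho^{n+m})$, and we are done. Otherwise, recolor them. Afterwards $e(Q)>B-1$. It is enough to sample a witness for the recolored figure, since such a set either contains a stray point or is a witness for the original figure.

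*A height function.* On the vertical line over $x$, let $b_x(y)$ be the black length above $y$ and $w_x(y)$ the white length below $y$. There is a number $f(x)\in[-Y,Y]$ such that $b_x(y)-w_x(y)=f(x)-y$ for all $y$. Let $v(x)=b_x(f(x))=w_x(f(x))$. For $a\ge0$,
$$b_x(f(x)-a)\ge\max\{a,v(x)\},\qquad w_x(f(x)+a)\ge\max\{a,v(x)\}.\tag{6}$$
Also, $b_x(y)+w_x(y)\le2v(x)+|f(x)-y|$. Consequently,
$$2\|v\|_{L_1}+\min_{P\in\Pi}\|f-P\|_{L_1}>B-1.\tag{7}$$

*A random curve.* Independently choose $(x,u)$ uniformly in $\mathcal O$, a uniform admissible $\tau$, and, for $2\le k\le m$, a uniform vector
$$\omega_k\in\{0\}\times[-\eta\rho^{k-1}/m,\ \eta\rho^{k-1}/m]^{n-1}.$$
Define
$$X(\theta)=x+\theta u+\sum_{k=2}^m\theta^k\omega_k,\qquad x_i=X(\tau_i),\qquad\Delta f=\sum_i\lambda_if(x_i).$$

The tuple $(x_0,\dots,x_m)$ has density $O(\rho^{-(n-1)\binom m2})$. Indeed, its first coordinates are an injective function of $(x^{(1)},u^{(1)},\tau_1,\dots,\tau_{m-1})$, with Jacobian $|u^{(1)}|^{m-1}=\Omega(1)$. Given $\tau$, each of the other $n-1$ coordinates is obtained from the coefficients of $X$ by a Vandermonde map with determinant $\Omega(1)$.

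Expand $T$ around $x$. By (5), the coefficient of $\theta^k$ in $T(X(\theta))$ is $O(\rho^{k-m})$. The difference $\Delta$ annihilates the terms with $k<m$, so $|\Delta T|=O(1)$. Fix a constant $B_1$, independent of $B$, such that always $|\Delta T|+\kappa\Gamma\le B_1$.

*Choosing the heights.* Suppose $\Delta f\ge0$. The other case follows by exchanging the colors and reversing the heights. For $i\ge1$, choose a black point $(x_i,y_i)$ with $y_i\ge f(x_i)-1$ if $\lambda_i>0$, and a white one with $y_i\le f(x_i)+1$ if $\lambda_i<0$. Choose a black point $(x_0,y_0)$ with
$$y_0>f(x_0)-\Delta f+B_1+\Gamma.$$
All these points satisfy $|y_i|\le(1+\Gamma)Y$, so they lie in the band. Moreover, $\sum_i\lambda_iy_i>B_1$. If an allowed $T$ fitted them with slack $\kappa$, we would have $\sum_i\lambda_iy_i\le\Delta T+\kappa\Gamma\le B_1$. Their width is at most 1, so they form a witness.

By (6), the possible vectors $(y_0,\dots,y_m)$ have measure at least $\max\{|\Delta f|,v(x_0)\}-B_1-\Gamma$. The density of $x_0$ is bounded below on $Q$. Hence, by (4) and (7), the expectation of this measure is at least 1 if $B$ is a large enough constant. The density bound now shows that the ordered witnesses form a set of volume $\Omega(\rho^{(n-1)\binom m2})$.

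The expected number of points of $S_2$ in the band over $Q$ is $2H\rho^n\le2H$. So the probability that there are exactly $m+1$ of them, and that they form a witness, is at least
$$\frac{e^{-2H}}{(m+1)!}\,\rho^{(m+1)(n+m)}\cdot\Omega\bigl(\rho^{(n-1)\binom m2}\bigr)=\Omega(\rho^D).\qquad\square$$

### 3.3 Patching the Local Polynomials

**Proposition 3.4.** *There are constants $A$ and $c_1$, independent of $h$ and $\ell$, with the following property. If no cube of side $\ell$ is rough, then some $g$ with $\|g\|_{C^m}\le A$ satisfies*
$$\mathrm{vol}(C\triangle C_g)\le c_1\Bigl(h^m+\sum_tN_tt^{n+m}\Bigr).$$

*Proof.* Write $t_Q$ for the side of $Q$. Call a dyadic cube $Q$ with $t_Q\in[h,\ell]$ *stopped* if $t_Q=h$ or
$$2t_Q+\mathrm{dist}(Q,Q_0)\le4t_{Q_0}\quad\text{for some rough }Q_0.\tag{8}$$
The maximal stopped cubes form a partition $\mathcal W$ of $[0,1]^n$. It has three properties.

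First, no $Q\in\mathcal W$ is rough, since otherwise its parent would be stopped.

Second, let $Q,Q'\in\mathcal W$ be at distance less than $t_Q/2$. Every dyadic cube of side $\max\{t_Q/2,h\}$ that touches $Q$ is stopped, by (8) and the triangle inequality. The cube $Q'$ shares interior points with one of them and so contains it. Thus $Q'$ touches $Q$, and $t_{Q'}\ge t_Q/2$.

Third, the cubes that satisfy (8) for a given $Q_0$ lie in $9Q_0$ and have side at most $2t_{Q_0}$. Hence
$$\sum_{Q\in\mathcal W}t_Q^{n+m}\le h^m+2^m9^n\sum_tN_tt^{n+m}.\tag{9}$$

By the second property, there is a smooth partition of unity $(\chi_Q)_{Q\in\mathcal W}$ with bounded overlap, such that $\chi_Q$ is supported in $\frac54Q$ and $|\partial^\alpha\chi_Q|=O(t_Q^{-|\alpha|})$ for $|\alpha|\le m$. Let $P_Q$ attain $e(Q^*)$, and set $g=\sum_Q\chi_QP_Q$.

If $\frac54Q$ meets $\frac54Q'$, the two cubes touch and have comparable sides, and the smaller one lies in $Q^*\cap Q'^*$. By the first property, the $L_1$ norm of $P_Q-P_{Q'}$ on that cube is $O(t_Q^{n+m})$. By equivalence of norms on $\Pi$, we get $|\partial^\alpha(P_Q-P_{Q'})|=O(t_Q^{m-|\alpha|})$ on $Q$. Since $g-P_Q=\sum_{Q'}\chi_{Q'}(P_{Q'}-P_Q)$, it follows that
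$$|\partial^\alpha(g-P_Q)|=O(t_Q^{m-|\alpha|})\quad\text{on }Q,\qquad|\alpha|\le m.$$

The case $\alpha=0$ gives $\mathrm{vol}(C\triangle C_g)=O(\sum_{Q\in\mathcal W}t_Q^{n+m})$. By (9), this is the required volume bound. It also implies $\|g\|_{L_1}=O(1)$. The case $|\alpha|=m$ bounds the derivatives of $g$ of order $m$. These last two facts give $\|g\|_{C^m}=O(1)$. □

## 4 Lower Bound for Uniform Testing of Smoothness

**Theorem 4.1.** *For all integers $d\ge2$ and $m\ge1$ and every constant $A\ge1$, every $(\epsilon,A)$-tester for smoothness needs $\Omega(\epsilon^{-\gamma})$ samples, even with 2-sided error.*

*Proof.* We construct two distributions on figures. Let $k=d(m+1)+1$, and let $b>1$ be a large constant. Lagrange interpolation at $k$ nodes in $[-1,1]$ gives a signed measure $\delta_b-\sum_j\beta_j\delta_{\alpha_j}$ that annihilates polynomials of degree less than $k$. Normalize its negative and positive parts to probability distributions $\nu_0$ and $\nu_1$. Their moments of order less than $k$ agree, $\nu_0$ is supported in $[-1,1]$, and $\nu_1$ gives $b$ some probability $p>0$.

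Write $x=(t,z)$ with $t\in[0,1]$ and $z\in[0,1]^{n-1}$. The *basic monomials* are $t^j$ and $z^{(l)}t^j$, for $0\le j\le2m+2$ and $1\le l\le n-1$. Let $\mathcal M$ be their span. A *mask* is a random $M\in\mathcal M$ whose coefficient vector has a fixed $C^\infty$ density $w$ supported in $\{\|M\|\le1\}$.

Let $G(u)=1/(1+u^2)$. Fix a smooth $\psi:[0,1]^n\to[0,1]$ that vanishes near the boundary and equals 1 on $[\frac14,\frac34]^n$. Let $\ell$ and $\rho$ be small reciprocals of integers, and cut $[0,1]^n$ into cubes of side $\ell$. Independently in each cube, in its local coordinates, set
$$g(x)=\theta\,\psi(x)F(x),\qquad F(x)=M(x)+\rho^m\sum_{q=1}^{1/\rho}a_q\,G(t/\rho-q).$$
Here $M$ is a mask and $\theta\in(0,1)$ is a small constant. The amplitudes $a_q$ are independent. They have law $\nu_0$ in a *yes-figure* $C_g\cap U$ and law $\nu_1$ in a *no-figure*.

**Lemma 4.2.** *There are constants $\theta,b,c_2>0$ such that, for all small $\ell$ and $\rho$, every yes-figure lies in $\mathcal S(1)$, and a no-figure is $c_2(\rho\ell)^m$-far from $\mathcal S(A)$ with probability at least $0.99$.*

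*Proof.* The first assertion holds for small $\theta$, because $\sum_q|G^{(j)}(u-q)|=O(1)$ for $j\le m$.

Let $\Delta G$ be the $m$-th difference of $G$ with step 1. It is not identically zero, so $|\Delta G|\ge c_0>0$ on some interval $J$ of length at most 1. Put $Z(u)=\theta\sum_qa_q\Delta G(u-q)$. Let $A'=A+\sup|\partial_t^mM|$, where the supremum is over all masks and all points of the cube.

The second moments of $\nu_0$ and $\nu_1$ agree, so $\mathbb E|a_q|\le1$. For $u\in q+J$, conditioning on $a_q=b$ gives
$$\mathbb E\,(|Z(u)|-A')_+\ge p\,(\theta c_0b-O(1)-A'),$$
where the $O(1)$ term does not depend on $b$. Choose $b$ so that the right side is at least $p$. Then the bounded random variable
$$Y=\int_{[1/3,2/3]^n}(|Z(t/\rho)|-A')_+\,dx$$
has expectation $\Omega(1)$.

Let $\|g'\|_{C^m}\le A$. On $[\frac13,\frac23]^n$, the $m$-th difference of $g-g'$ with step $\rho$ in direction $t$ has absolute value at least $\rho^m(|Z(t/\rho)|-A')$. Hence $\|g-g'\|_{L_1}\ge2^{-m}\rho^mY$ in the local coordinates of the cube. The variables $Y$ of different cubes are independent. By Chebyshev's inequality, with probability at least $0.99$, we have $\|g-g'\|_{L_1}=\Omega((\rho\ell)^m)$ in the original coordinates, simultaneously for all $g'$. Finally, $|g|\le1/2$ and $|g'|\le A$, so restricting the figures to $U$ loses only a constant factor. □

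**Lemma 4.3.** *Let $\sigma>0$ be a small enough constant. Take a colored Poisson sample of intensity $s=\sigma\ell^{-(n+m)}$ from a random yes-figure, or from a random no-figure. The total variation distance between the two outcomes is $O((\rho\ell)^{-n}\rho^D)$.*

We prove this lemma in the next two subsections. To deduce the theorem, take $\rho=\Theta(\epsilon^{n/(mD)})$, and let $\ell$ be the least reciprocal of an integer with $c_2(\rho\ell)^m\ge\epsilon$. Then $\rho\ell=\Theta(\epsilon^{1/m})$, both parameters tend to zero with $\epsilon$, and $s=\Theta(\epsilon^{-\gamma})$. If the constant in $\rho$ is small enough, the distance in Lemma 4.3 is at most $0.1$. By Lemma 4.2, a tester using at most $s$ samples would force this distance to be at least $0.99\cdot\frac23-\frac13-o(1)$, a contradiction. □

### 4.1 Hiding One Bump Under the Mask

We change the laws of the $\ell^{-n}\rho^{-1}$ amplitudes one at a time. Since $D-n=m+d\binom{m+1}2$, Lemma 4.3 follows if each change contributes total variation $O(\rho^E)$, where
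$$E=m+1+d\binom{m+1}2.$$
Only one cube is affected by a change. Condition on its other amplitudes. Then $F=M+F_0+av$, where $F_0$ is fixed, $a$ has law $\nu_0$ or $\nu_1$, and $v(x)=\rho^mG(t/\rho-q)$.

For small $\rho$ we have $|F|\le Y_0:=\dim\mathcal M+1$. The colors of points with $|y|>\theta\psi(x)Y_0$ do not depend on $F$. Divide the heights of the other points by $\theta\psi(x)$. They become a Poisson process of intensity $\sigma\theta\psi(x)\le\sigma$ on $[0,1]^n\times[-Y_0,Y_0]$, colored according to $C_F$. Adding samples cannot decrease total variation, so we may assume that the intensity equals $\sigma$.

**Definition 4.1 (Cost).** *For points $x_1,\dots,x_r\in[0,1]^n$ and* margins *$\mu_1,\dots,\mu_r\in(0,1]$, let*
$$\mathrm{cost}(x,\mu)=\min_{P\in\mathcal M}\max\Bigl\{\|P\|,\ \max_i\frac{|v(x_i)-P(x_i)|}{\mu_i}\Bigr\}.$$

Small cost means that a small change of the mask imitates the bump, up to a small fraction of each margin.

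**Lemma 4.4.** *Fix $x_1,\dots,x_r$ with $r\ge1$, and give them independent uniform heights in $[-Y_0,Y_0]$. The total variation distance between the colored samples for $a\sim\nu_0$ and for $a\sim\nu_1$ is at most*
$$2^{O(r)}\,\mathbb E_\mu\min\{1,\mathrm{cost}(x,\mu)\}^k,$$
*where the margins are independent and uniform in $(0,1]$.*

*Proof.* Let $\phi_0$ be a smooth function equal to 0 on $(-\infty,-1]$ and to 1 on $[1,\infty)$. For $j\ge1$, let $\phi_j(y)=\phi_0(2^jy)-\phi_0(2^{j-1}y)$. Then $\sum_{j\ge0}\phi_j(y)=\mathbf 1[y>0]$ for $y\neq0$. For $0\le l\le k$, the integral of $|\phi_j^{(l)}|$ over any interval of length $2Y_0$ is $O(2^{(l-1)j})$.

Encode the colors by signs $\varsigma_i$, with $+1$ for black. Given $a$ and the heights $y$, the probability of these colors is the sum, over $\mathbf j\in\mathbb Z_{\ge0}^r$, of
$$\Phi_{\mathbf j}(a,y)=\int w(M)\prod_i\phi_{j_i}\Bigl(\varsigma_i\bigl(M(x_i)+F_0(x_i)+av(x_i)-y_i\bigr)\Bigr)\,dM.$$
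Put $|\mathbf j|=\sum_ij_i$. Integrating in $y$ first gives $\|\Phi_{\mathbf j}(a,\cdot)\|_{L_1}\le2^{O(r)}2^{-|\mathbf j|}$.

Let $c_{\mathbf j}$ be the cost for the margins $2^{-j_i}$, and let $P$ attain it. Substitute $M-aP$ for $M$. The density becomes $w(M-aP)$, and the coefficient of $a$ in the $i$-th factor becomes $v(x_i)-P(x_i)$. Now differentiate $k$ times in $a$. A derivative that falls on $w$ contributes a factor $O(c_{\mathbf j})$. So does one that falls on the $i$-th factor, because $|v(x_i)-P(x_i)|\le c_{\mathbf j}2^{-j_i}$. There are $(r+1)^k$ terms, and therefore
$$\|\partial_a^k\Phi_{\mathbf j}(a,\cdot)\|_{L_1}\le2^{O(r)}2^{-|\mathbf j|}c_{\mathbf j}^k .$$

By Taylor's formula in $a$ and the matching moments,
$$\Bigl\|\int\Phi_{\mathbf j}(a,\cdot)\,d(\nu_1-\nu_0)(a)\Bigr\|_{L_1}\le2^{O(r)}2^{-|\mathbf j|}\min\{1,c_{\mathbf j}\}^k.$$
The event that $\mu_i\in(2^{-j_i-1},2^{-j_i}]$ for all $i$ has probability $2^{-r-|\mathbf j|}$. On this event, $\mathrm{cost}(x,\mu)\ge c_{\mathbf j}$. Summing over $\mathbf j$ and the $2^r$ colorings proves the lemma. □

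### 4.2 Large Cost Is Rare

**Lemma 4.5.** *Let $r\ge1$, and let all $x_i$ and $\mu_i$ be independent and uniform. For $0<\delta\le1$,*
$$\Pr[\mathrm{cost}(x,\mu)\ge\delta]\le2^{O(r)}\,r!\;\delta^{-d(m+1)}\rho^E.$$

*Proof.* Since $E\le dm(m+1)$, the bound is trivial when $\delta=O(\rho^m)$. So assume that $\delta/\rho^m$ exceeds a large constant. Write $x_i=(t_i,z_i)$. Call $\xi\in\mathbb R^r$ *feasible* if
$$|\xi_i|\le1/\mu_i\ \text{ for all }i,\qquad\Bigl|\sum_i\xi_i\,\phi(x_i)\Bigr|\le1\ \text{ for all basic monomials }\phi.$$
The cost is a norm of the vector $(v(x_i))_i$. Its dual norm is $\sum_\phi|\sum_i\xi_i\phi(x_i)|+\sum_i\mu_i|\xi_i|$. Hence, if the cost is at least $\delta$, some feasible $\xi$ has $\sum_i\xi_iv(x_i)\ge\delta$.

Add $m$ further independent points with margins. With probability $\Omega(1)$, their $t$-coordinates are $1/(2m)$-separated. In that case we can give them coefficients of size $O(1)$ that cancel $\sum_i\xi_it_i^j$ for all $j<m$. This changes $\sum_i\xi_iv(x_i)$ by $O(\rho^m)$. After dividing by a constant, we get a feasible vector with
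$$\sum_i\xi_it_i^j=0\quad(0\le j<m),\qquad\sum_i\xi_iv(x_i)\ge c\delta,\tag{10}$$
where $c>0$ is a constant. As $(r+m)!\le2^{O(r)}r!$, we may rename $r+m$ as $r$. It remains to bound the probability that some feasible vector satisfies (10).

For a set $I$ of indices, define
$$V_I=\prod_{i<j,\ i,j\in I}|t_i-t_j|,\qquad W_I(\xi)=V_I\prod_{i\in I}|\xi_i|.$$
Thus $W_I(\xi)$ is the absolute determinant of the matrix $(\xi_it_i^j)_{i\in I,\,0\le j<|I|}$. Let $\zeta_i=t_i/\rho-q-\sqrt{-1}$. Then $|\zeta_i|\ge1$ and $v(x_i)=\rho^m\,\mathrm{Im}(1/\zeta_i)$.

**Claim 4.6.** If (10) holds, then some $I$ with $|I|=m+1$ satisfies
$$W_I(\xi)\ge\Lambda_I:=\frac{2^{-r}(c\delta)^{m+1}}{(m+1)!}\,\rho^{-\binom{m+1}2}\prod_{i\in I}|\zeta_i|.$$

*Proof.* Consider the matrix with entries $\sum_i\xi_i\zeta_i^{\,l-j-1}$, for $0\le j,l\le m$. By (10), the entries with $l>j$ vanish, and the diagonal entries have modulus at least $c\delta\rho^{-m}$. The Cauchy–Binet formula gives
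$$(c\delta\rho^{-m})^{m+1}\le\sum_{|I|=m+1}\bigl|\det(\zeta_i^{-j-1})_{i\in I,\,j}\bigr|\cdot\bigl|\det(\xi_i\zeta_i^{\,l})_{i\in I,\,l}\bigr|.$$
The first factor is at most $(m+1)!\prod_{i\in I}|\zeta_i|^{-1}$. The second equals $\rho^{-\binom{m+1}2}W_I(\xi)$. There are at most $2^r$ terms. □

**Claim 4.7.** Fix distinct $t_1,\dots,t_r$, a set $I$ of size $m+1$ or $m+2$, a number $\Lambda>0$, and numbers $b_j\ge1$ for $j\notin I$. Consider the event, over the $z_i$ and $\mu_i$, that some feasible $\xi$ has $W_I(\xi)\ge\Lambda$ and $|\xi_j|\le b_j$ for all $j\notin I$. Its probability is at most
$$2^{O(r)}\Lambda^{-d}\prod_{j\notin I}(1+\ln b_j).$$

*Proof.* Let $\mathcal Z$ be the random set of vectors $\xi'\in\mathbb R^r$ such that:

1. $W_I(\xi')\ge2^{-|I|}\Lambda$, and $|\xi_j'|\le3b_j$ for $j\notin I$;
2. $|\xi_i'|\le3/\mu_i$ for all $i$;
3. $|\sum_i\xi_i'z_i^{(l)}t_i^j|\le r$ for all $l$ and all $j<|I|$;
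4. $|\sum_i\xi_i't_i^j|\le r$ for all $j<|I|$.

We first show that a single $\xi$ as in the claim makes $\mathcal Z$ large. Put
$$\xi_i'=\xi_i\Bigl(1+\sum_{j<|I|}p_jt_i^j\Bigr)+e_i,$$
where $|p_j|\le1/(2|I|)$, $e_i=0$ for $i\in I$, and $|e_i|\le1$ for $i\notin I$. The factor in parentheses lies in $[\frac12,\frac32]$, which gives conditions 1 and 2. Since $2|I|-2\le2m+2$, feasibility bounds the sums in conditions 3 and 4 by $\frac32+r-|I|\le r$. The affine map $(p,e)\mapsto\xi'$ has absolute determinant $W_I(\xi)$. Hence $\mathrm{vol}(\mathcal Z)=\Omega(\Lambda)$.

Next we bound the expected volume of $\mathcal Z$. Fix $\xi'$ satisfying condition 1. Condition 2 has probability
$$\prod_i\min\{1,3/|\xi_i'|\}\le O(V_I/\Lambda)\prod_{j\notin I}\min\{1,3/|\xi_j'|\}.$$
For each $l$, the sums in condition 3 are an affine function of $(z_i^{(l)})_{i\in I}$, with absolute determinant $W_I(\xi')$. So condition 3 has probability at most $2^{O(r)}\Lambda^{-(n-1)}$, independently of condition 2.

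Now integrate over $\xi'$. Given the coordinates outside $I$, condition 4 confines the coordinates in $I$ to a set of volume $(2r)^{|I|}/V_I$. Each coordinate $j\notin I$ contributes $\int_{-3b_j}^{3b_j}\min\{1,3/|u|\}\,du=6(1+\ln b_j)$. Therefore
$$\mathbb E\,\mathrm{vol}(\mathcal Z)\le2^{O(r)}\Lambda^{-n}\prod_{j\notin I}(1+\ln b_j).$$
Since $d=n+1$, the claim follows from Markov's inequality. □

Let $\xi$ be feasible and satisfy (10), and take $I$ from Claim 4.6. For $j\notin I$, put $\pi_j=\prod_{i\in I}|t_j-t_i|\le1$, so that $W_{I\cup\{j\}}(\xi)=|\xi_j|\pi_jW_I(\xi)$. Let $l\ge0$ be the least integer such that $|\xi_j|\pi_j\le2^{l+1}$ for all $j\notin I$.

Then the event of Claim 4.7 occurs with $\Lambda=2^l\Lambda_I$ and $b_j=2^{l+1}/\pi_j$. It occurs for the set $I$ if $l=0$, and for some set $I\cup\{j\}$ if $l\ge1$. By a union bound, the probability that such a $\xi$ exists, given the $t_i$, is at most
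$$2^{O(r)}\sum_{|I|=m+1}\Lambda_I^{-d}\sum_{l\ge0}2^{-ld}\prod_{j\notin I}\bigl(l+2+\ln(1/\pi_j)\bigr).$$

Average first over the $t_j$ with $j\notin I$. Each factor of the product has mean at most $l+2m+4$. Since $u^r\le r!\,e^u$ for $u\ge0$, and $2^d>e$, the sum over $l$ becomes $O(r!)$. Next, $\mathbb E|\zeta_i|^{-d}\le\mathbb E|\zeta_i|^{-2}=O(\rho)$, so
$$\mathbb E\,\Lambda_I^{-d}\le2^{O(r)}\delta^{-d(m+1)}\rho^{d\binom{m+1}2+m+1}.$$
There are at most $2^r$ sets $I$, and Lemma 4.5 follows. □

*Proof of Lemma 4.3.* Since $k-1=d(m+1)$, Lemma 4.5 gives
$$\mathbb E\min\{1,\mathrm{cost}\}^k=\int_0^1k\delta^{k-1}\Pr[\mathrm{cost}\ge\delta]\,d\delta\le2^{O(r)}r!\,\rho^E.$$
The number $r$ of samples is Poisson with mean $2Y_0\sigma$. By Lemma 4.4, one change contributes at most $\sum_{r\ge1}(2Y_0\sigma)^r2^{O(r)}\rho^E$. This is $O(\rho^E)$ when $\sigma$ is small enough. □

## 5 Testing Smoothness of Closed Boundaries

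We now drop the requirement that the boundary is a graph. As in [22], the universe is the flat torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\mathcal D(L)$ consist of the sets $\{F\ge0\}$ whose *defining function* satisfies
$$\|F\|_{C^m(\mathbb T^d)}\le L,\qquad|F|+|\nabla F|\ge1\ \text{ everywhere}.$$
These figures may have several components and holes, and the tester is told nothing about their position. An *$(\epsilon,L,A)$-tester* is defined as in Definition 1.1, with $\mathcal D(L)$ and $\mathcal D(A)$ in place of $\mathcal S(1)$ and $\mathcal S(A)$.

### 5.1 Uniform Tester for Closed Boundaries

**Theorem 5.1.** *Let $d,m\ge2$. For every $L\ge1$, there is a constant $A$ for which a 1-sided error $(\epsilon,L,A)$-tester with sample and time complexity $O(\epsilon^{-\gamma})$ exists.*

*Proof.* Since $m\ge2$, the defining functions for $\mathcal D(L)$ have compact closure in $C^1$. Let $F_0$ belong to this closure. Cover its zero set by finitely many open boxes. Choose each box so that some partial derivative of $F_0$ is bounded away from zero in it, and $F_0$ is positive on one of the two corresponding closed faces and negative on the other.

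Choose $\eta>0$ so that these properties hold uniformly for all $F$ with $\|F-F_0\|_{C^1}<\eta$, and so that the boxes cover $\{|F_0|\le\eta\}$. The boxes and the sets $\{F_0>\eta\}$ and $\{F_0<-\eta\}$ are the *charts* of $F_0$. Finitely many of these neighborhoods, say $J$, cover the closure. We run a test for each of them and reject only if all $J$ tests reject.

Fix one neighborhood. By the implicit function theorem, each figure of $\mathcal D(L)$ defined by a function in it is, inside each box, the subgraph of a function of $C^m$ norm $O(1)$. Rescale the box so that its base is $[0,1]^n$, it fits in $U$, and this norm is at most 1. Pad it with black below and white above, and run the tester of Theorem 3.1 with parameter $c\epsilon$, for a small constant $c$. With $O(1/\epsilon)$ more samples, check that the last two charts are black and white, respectively. The test rejects if any check fails. Amplify every check to error at most $1/(3J)$. Every figure in $\mathcal D(L)$ always passes one of the $J$ tests.

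Suppose one test accepts a figure $C$ with probability greater than $1/(3J)$. Then each of its charts carries a function $G_i$ such that $\{G_i\ge0\}$ differs from $C$ in that chart by volume $O(c\epsilon)$. In a box, $G_i=g_i(x)-y$ with $\|g_i\|_{C^m}=O(1)$. In the last two charts, $G_i=\pm1$. Let $F=\sum_i\chi_iG_i$, where $(\chi_i)$ is a fixed smooth partition of unity subordinate to the charts. Then $\|F\|_{C^m}=O(1)$. For small $c$, the set $\{F\ge0\}$ is at distance less than $\epsilon$ from $C$.

It remains to show that $|F|+|\nabla F|=\Omega(1)$ for all small $\epsilon$. Otherwise, take counterexamples with $\epsilon\to0$ and $\min(|F|+|\nabla F|)\to0$, and pass to $C^1$ limits of the $G_i$. On overlaps, the limits have the same sign almost everywhere, and their gradients are nonzero at their zeros. Hence they have the same sign everywhere, and positively proportional gradients at their common zeros. At a zero of the limiting $F$, all the $G_i$ defined there must vanish, so $\nabla F=\sum_i\chi_i\nabla G_i\ne0$. This is a contradiction.

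Thus a bounded multiple of $F$ defines a member of $\mathcal D(A)$, for a suitable constant $A$. Consequently, if $C$ is $\epsilon$-far from $\mathcal D(A)$, all $J$ tests reject with probability at least $2/3$. □

### 5.2 Lower Bound for Closed Boundaries

**Theorem 5.2.** *Let $d,m\ge2$. There is $L_0=L_0(d,m)$ such that, for all constants $A\ge L\ge L_0$, every $(\epsilon,L,A)$-tester needs $\Omega(\epsilon^{-\gamma})$ samples, even with 2-sided error.*

*Proof.* The functions $g$ of Section 4 vanish near the boundary of $[0,1]^n$ and tend to zero uniformly as $\epsilon\to0$. So each defines a slab $\{-\frac12\le y\le g(x)\}$ in the torus. Fix a smooth cutoff $\chi$ equal to 1 for $|y|\le\frac18$ and to 0 for $|y|\ge\frac14$. For a yes-figure, the function $-\sin\bigl(2\pi(y-\chi(y)g(x))\bigr)$ shows that the slab lies in $\mathcal D(L_0)$.

Suppose a slab is within distance $\epsilon$ of $\{F\ge0\}\in\mathcal D(A)$. As $\epsilon\to0$, every $C^1$ limit of such functions $F$ defines the flat slab. It therefore vanishes on $y=0$ and has $\partial_yF\le-1$ there. So, for small $\epsilon$, we have $F(x,0)=o(1)$, and $\partial_yF\le-\frac12$ for $|y|\le1/(4A)$. In this strip, $\{F\ge0\}$ is the subgraph of a function $g'$ with $\|g'\|_{C^m}\le A'$, where $A'$ depends only on $A$, $d$ and $m$. Moreover, $\|g-g'\|_{L_1}\le\epsilon$.

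Now use the construction of Section 4 with $A'$ in place of $A$. The slab of a no-figure is $\epsilon$-far from $\mathcal D(A)$ with probability at least $0.99$. A Poisson sample from the torus is the restriction of one from $U$ to $|y|\le\frac12$. Hence Lemma 4.3 gives the lower bound as before. □

## 6 Conclusion

With a constant-factor gap in the norm, smoothness of every integer order can be tested from polynomially fewer uniform samples than learning requires. The optimal exponent is given by (1), and 2-sided error does not improve it.

The complexity without the gap remains open. Our lower bound applies to that problem, but our patching step loses a constant factor in the norm. It would also be interesting to find the exponents for non-integer Hölder smoothness and for samples with noisy colors.

## References

[1] P. Berman, M. Murzabulatov, and S. Raskhodnikova. Testing convexity of figures under the uniform distribution. *Random Structures and Algorithms*, 54(3), 2019.

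[2] P. Berman, M. Murzabulatov, and S. Raskhodnikova. The power and limitations of uniform samples in testing properties of figures. *Algorithmica*, 81(3), 2019.

[3] E. Blais, R. Ferreira Pinto Jr., and N. Harms. VC dimension and distribution-free sample-based testing. In *STOC*, 2021.

[4] A. Carpentier. Testing the regularity of a smooth signal. *Bernoulli*, 21(1), 2015.

[5] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, and R. A. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

[8] C. Fefferman. A sharp form of Whitney's extension theorem. *Ann. of Math.*, 161, 2005.

[9] C. Fefferman, A. Israel, and G. K. Luli. Finiteness principles for smooth selection. *Geom. Funct. Anal.*, 26, 2016.

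[10] C. Fefferman, S. Mitter, and H. Narayanan. Testing the manifold hypothesis. *J. Amer. Math. Soc.*, 29, 2016.

[11] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

[12] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25, 2001.

[13] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45(4), 1998.

[14] M. Kearns and D. Ron. Testing problems with sublearning sample complexity. *J. Comput. Syst. Sci.*, 61(3), 2000.

[15] S. Kislyakov and N. Kruglyak. *Extremal Problems in Interpolation Theory, Whitney–Besicovitch Coverings, and Singular Integrals*. Birkhäuser, 2013.

[16] A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

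[17] P. Kothari, A. Nayyeri, R. O'Donnell, and C. Wu. Testing surface area. In *SODA*, 2014.

[18] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[19] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113, 1999.

[20] E. Mammen and A. B. Tsybakov. Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.*, 23(2), 1995.

[21] N. Megiddo. Linear programming in linear time when the dimension is fixed. *J. ACM*, 31(1), 1984.

[22] J. Neeman. Testing surface area with arbitrary accuracy. In *STOC*, 2014.

[23] S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 39(3), 2009.

[24] R. Rubinfeld and M. Sudan. Robust characterizations of polynomials with applications to program testing. *SIAM J. Comput.*, 25(2), 1996.

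[25] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36, 1934.

[26] H. Whitney. On functions with bounded $n$th differences. *J. Math. Pures Appl.*, 36, 1957.

## A Perturbed Differences Control the Distance to Polynomials

The following is a variant of Whitney's inequality [26] that allows uneven nodes and small shifts. We use the notation of Section 3.2.

**Lemma A.1.** *There is $\eta\in(0,1/(6m))$, depending only on $n$ and $m$, such that (4) holds for every integrable $f$ on $[0,1]^n$, every admissible $\tau$, and all shifts with $w_0=0$ and $\|w_i\|_\infty\le\eta$.*

*Proof.* For $i\ge1$, the point $x+\tau_iu$ is at distance at least $\tau_i/4\ge1/(6m)$ from the boundary of the cube. So the sum in (4) is defined. It gives a uniformly bounded operator from $L_1([0,1]^n)$ to $L_1(\mathcal O)$.

Suppose the lemma fails. Then there are such operators $\Delta_j$, with convergent nodes and with shifts tending to zero, and functions $f_j=P_j+\phi_j$, such that
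$$P_j\in\Pi,\qquad\|\phi_j\|_{L_1}=\min_{P\in\Pi}\|\phi_j-P\|_{L_1}=1,\qquad\Delta_jf_j\to0\ \text{ in }L_1(\mathcal O).$$
The functions $q_j=\Delta_jP_j$ are polynomials in $(x,u)$ of degree less than $m$, and they are bounded in $L_1(\mathcal O)$. Passing to a subsequence, assume that $q_j\to q$.

Choose a smooth function $\chi(x,u)$, with bounded derivatives, that vanishes outside $\mathcal O$ for $x\in(0,1)^n$ and satisfies $\int\chi(x,u)\,du=1$ for every $x$. Integrating $\Delta_jf_j$ against it gives
$$\phi_j(x)=-\sum_{i\ge1}\lambda_i\int\chi(x,u)\,\phi_j(x+\tau_iu+w_i)\,du-\int\chi(x,u)\,q_j(x,u)\,du+o(1)$$
in $L_1$, where $\lambda_i,\tau_i,w_i$ are those of $\Delta_j$. The substitution $x'=x+\tau_iu+w_i$ shows that the integrals are uniformly bounded and uniformly Lipschitz in $x$. By the Arzelà–Ascoli theorem, a subsequence of $\phi_j$ converges in $L_1$ to some $\phi$ at distance 1 from $\Pi$. For the limiting nodes,
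$$\sum_{i=0}^m\lambda_i\,\phi(x+\tau_iu)=-q(x,u)\quad\text{almost everywhere on }\mathcal O.$$

Choose any coordinate indices $a_1,\dots,a_m$, and apply $\prod_{i=1}^m\bigl(\tau_i\,\partial_{x^{(a_i)}}-\partial_{u^{(a_i)}}\bigr)$ in the sense of distributions. The $i$-th factor annihilates the $i$-th term, and the product annihilates $q$. What remains is $\tau_1\cdots\tau_m\,\partial_{a_1}\cdots\partial_{a_m}\phi(x)=0$. Since $\mathcal O$ projects onto $(0,1)^n$, all derivatives of $\phi$ of order $m$ vanish. Thus $\phi\in\Pi$, a contradiction. □
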